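# Exactly Fair Clustering under Every Monotone Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exactly fair clustering, the points are divided into disjoint color classes, and every cluster must reproduce the global color ratios. We give one deterministic polynomial-time algorithm for every metric, any number of colors, any ratios, and every polynomial-time computable nondecreasing loss $\ell$ with $\ell(0)=0$. It opens at most $k$ centers and has no fairness violation. Its assignment distances $d_v$ satisfy $\sum_v \ell(d_v/c)\le c\cdot\mathrm{OPT}_\ell$, where $c$ is a large absolute constant. Consequently, one constant approximation ratio holds for all $L_p$ norms with $1\le p\le\infty$, all ordered norms and all Orlicz norms. The main tool is a constant-factor approximation for minimum-cost flow with conservation modulo one.

## 1 Introduction

An instance $\mathcal I=(C,d,k,\mathcal G)$ consists of a set $C$ of $n$ points, a metric $d$, an integer $k\ge1$ and a partition $\mathcal G=\{C_1,\dots,C_m\}$ of $C$ into nonempty color classes. Let $g=\gcd(|C_1|,\dots,|C_m|)$ and $f_h=|C_h|/g$. Following [1], a *fair-set* has exactly $f_h$ points of each color $h$. A solution is a set $S\subseteq C$ of at most $k$ centers together with a mapping $\phi:C\to S$. It is *exactly fair* if every cluster is a disjoint union of fair-sets, or equivalently, if every nonempty cluster has the color ratios of $C$.

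Algorithm LA-EXACT of [1] treats the $k$-center objective. It takes centers from a predictor and uses a min-cost flow to complete each cluster to whole fair-sets. This raises the question of how many fair-sets each center should receive. If these numbers may be fractional, the question is a linear program. Once they are fixed integers, it is a flow problem. The difficulty is to round them.

For $k$-center, rounding may move many points by a few times the optimal radius. Other objectives also charge for the number of points moved. For arbitrary ratios, the best published guarantee for $k$-median is $O(\log k)$ [7]. We show that the rounding loses only absolute constants, whatever the loss function is, and that no predictor is needed.

A *loss* is a nondecreasing function $\ell:\mathbb R_{\ge0}\to\mathbb Q_{\ge0}$ with $\ell(0)=0$ that can be evaluated in polynomial time. It need not be continuous or convex, and its growth is unrestricted.

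**Theorem 1.** There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. Given an instance and a loss $\ell$, it returns $m$ exactly fair solutions. For every exactly fair solution $(S^*,\phi^*)$, one of the returned solutions $(S,\phi)$ satisfies
$$\sum_{v\in C_h}\ell\big(d(v,\phi(v))/c\big)\le c\sum_{v\in C_h}\ell\big(d(v,\phi^*(v))\big)\qquad\text{for all }h\in[m].$$
The same holds if a set of at most $k$ centers is prescribed and all solutions must take their centers from it.

Some constant inside $\ell$ is necessary unless P = NP, since the loss $\mathbf 1[x>\tau]$ encodes the $k$-center decision problem. For norms, the two constants combine into an ordinary approximation ratio.

**Corollary 1.** There is an absolute constant $c'$ such that, for every given ordered norm or Orlicz norm, minimizing the norm of $(d(v,\phi(v)))_{v\in C}$ over exactly fair solutions has a deterministic polynomial-time $c'$-approximation. This includes every $L_p$ norm with $1\le p\le\infty$ and the sum of the $q$ largest distances for every $q$. In particular, exactly fair $k$-median and $k$-means have constant-factor approximations.

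The proofs use only that $g$ is a common divisor of the class sizes. Taking $m=1$ and $g=k$ therefore gives the same results for $k$ clusters of equal size, when $k$ divides $n$ and centers may repeat.

The constants are large: we obtain $1306$ inside $\ell$ and less than $10^9$ outside. We do not improve the ratio $5$ for $k$-center [4]. We also do not treat general lower and upper bounds on the ratios, or arbitrary symmetric norms.

## 2 Flows Modulo One

Let $\|t\|$ denote the distance from $t$ to the nearest integer. Consider an undirected graph with edge lengths $w_e\ge0$, and orient its edges arbitrarily. For $x\in\mathbb R^E$, let $\partial x(v)$ be the net outflow at $v$. Given *charges* $a:V\to\mathbb R$, a *modular flow* is a vector $x$ with $\partial x\equiv a\pmod 1$. Its cost is $\sum_e w_e\|x_e\|$.

**Theorem 2.** Suppose that the charges are multiples of $1/Q$ and that a modular flow exists. A modular flow of cost at most $6\cdot10^5$ times the minimum can be computed deterministically, in time polynomial in $Q$ and the input size.

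A modular flow may create or destroy whole units anywhere, so the problem is not convex. The proof, in Section B, has three parts.

1. Call a ball *light* if its charges can be cancelled or expelled at a small fraction of its radius. Where all balls are light, ordinary flow is within a constant factor of every modular flow (Lemma 1).
2. Hence an optimal solution pays proportionally to the radius inside every minimal ball that is not light. We contract such balls, one distance scale after another. Occasional extra contractions ensure that each edge is charged at only constantly many scales in expectation (Lemmas 2 and 3).
3. We undo the contractions, using ordinary min-cost flows near the contracted regions. The losses at the different scales form geometric series (Lemma 4).

## 3 Exactly Fair Clustering

### 3.1 Monotone losses

Let $\mu_h$ be the measure with mass $1/f_h$ at each point of $C_h$. Its total mass is $g$. The *profile* of an exactly fair solution is the integer measure $\nu$ in which $\nu(s)$ is the number of fair-sets at center $s$. An exactly fair solution transports every $\mu_h$ to its profile. Algorithm 1 therefore rounds the measure of a single color and imposes the resulting profile on all colors. Section C specifies its steps and proves Theorem 1.

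**Algorithm 1** LOSS-EXACT

**Input:** An instance $\mathcal I$ and a loss $\ell$

**Output:** $m$ exactly fair solutions

1. **for** $h=1$ to $m$ **do**
2. &emsp;Choose a set $S$ of at most $k$ centers for $\mu_h$, and move $\mu_h$ to $S$ (Lemma 5);
3. &emsp;Consolidate the result so that each remaining center has mass at least $1/2$ (Lemma 6);
4. &emsp;Compute a modular flow with these masses as charges (Theorem 2);
5. &emsp;Turn the flow into a nonnegative integer profile $\nu$ on $S$ (Lemma 7);
6. &emsp;For each color $h'$, assign $\nu(s)f_{h'}$ of its points to each $s\in S$, minimizing the sum of $\ell(d/1306)$;
7. **end for**
8. **return** the $m$ solutions.

### 3.2 Norm objectives

For a nonnegative vector $u$, let $\mathrm{Top}_q(u)$ be the sum of its $q$ largest entries. An *ordered norm* is a nonzero combination $\sum_q\alpha_q\mathrm{Top}_q$ with given coefficients $\alpha_q\ge0$. An *Orlicz norm* is $\inf\{\lambda>0:\sum_i\Phi(u_i/\lambda)\le1\}$, where $\Phi$ is convex and nondecreasing with $\Phi(0)=0$ and $\Phi(1)=1$. We assume that $\Phi$ can be evaluated within a factor of two in polynomial time. Section D reduces both classes to polynomially many losses.

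## ■ A Related Work

Chierichetti *et al.* [2] initiated fair clustering with two colors. Rösner and Schmidt [3] obtained a constant factor for exactly fair $k$-center with arbitrary ratios, and Bercea *et al.* [4] lowered it to $5$. The work [1] states a ratio of $2$ from predicted labels, using a sampling step with success probability at least $(1-\gamma)^k$ for label error rate $\gamma$. We adopt its notion of fair-sets, but use none of its results.

For $k$-median and $k$-means, constant factors are known with additive violation [4, 5], for color classes of equal size [6], and in time exponential in $k$ [8]. Dai *et al.* [7] gave a randomized $O(\log k)$-approximation for exactly fair $k$-median in time $(kf)^{O(m)}\log n+\mathrm{poly}(n)$, where $f=n/g$. Arutyunova *et al.* [9] note that, for arbitrary ratios, constant factors were known only for $k$-center and $k$-supplier. Recent papers also study fractional fair $k$-means [10] and pairwise fairness [11].

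Equal-size clustering is the special case of uniform capacitated clustering with no spare capacity. We refer to [12] for bicriteria results on the general capacitated problem, which we do not address. Without fairness constraints, Byrka *et al.* [13] and Chakrabarty and Swamy [14] obtained constant factors for ordered norms. Section D uses the threshold guessing of [14].

Several ingredients come from elsewhere. The filtering and center selection in Section C follow Charikar *et al.* [15], and the tree traversal there is that of Sekanina [16]. Growing and merging regions around unbalanced charges is in the spirit of Goemans and Williamson [17]. The use of balls to bound the cost of integer charges is inspired by the constructions of Jerrard [18] and Sandier [19].

## ■ B Missing Details of Section 2

We use two elementary facts.

- A tree with integer total charge has a modular flow. Its value on an edge is, up to sign and modulo one, the charge on one side of that edge. It costs at most half the length of the tree.
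- Every modular flow can be changed in polynomial time, at no extra cost, into one supported on a forest. To see this, take a cycle of edges with non-integer values and add $t$ around it. The cost is concave in $t$ until some value becomes an integer, so in one direction we can eliminate an edge without increasing the cost.

Until the proof of Theorem 2, all graphs are connected multigraphs with unit edge lengths, and $d$ is the graph distance. We write $|y|=\sum_e|y_e|$. An edge *meets* a vertex set if it has an endpoint in that set. Contraction adds up charges and deletes loops, so a modular flow restricts to a modular flow of the contracted graph.

Let $b(v)\in(-1/2,1/2]$ be congruent to the charge of $v$. For $t:V\to\mathbb R_{\ge0}$ and $\sigma\in\mathbb R^V$, linear programming duality gives
$$N_t(\sigma):=\min\Big\{|y|+\sum_u t(u)|\xi(u)|:\ \partial y+\xi=\sigma\Big\}=\max\big\{\langle\psi,\sigma\rangle:\ \psi\text{ is 1-Lipschitz},\ |\psi|\le t\big\}.$$
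Thus $N_t$ is a seminorm. Let $B(v,r)=\{u:d(v,u)<r\}$ and $\Lambda_{v,r}(u)=\max\{0,r-d(v,u)\}$.

**Definition 1.** For an integer $r\ge1$, the ball $B(v,r)$ is *light* if $N_{\Lambda_{v,r}}(b)\le r/96$, and *heavy* otherwise.

Lightness can be tested by a min-cost flow computation. The ball $B(v,1)$ is light exactly when $|b(v)|\le1/96$.

**Lemma 1.** Let $t:V\to\mathbb Z_{\ge0}$ be 1-Lipschitz. Suppose that $B(u,r)$ is light for all $u$ and all integers $1\le r\le t(u)$. Let $x$ be a modular flow, and let $X$ be its cost on the edges meeting $\{t>0\}$. Then $N_t(b)\le24X$.

*Proof.* Choose representatives with $|x_e|\le1/2$, and put $s=t/8$. The vector $\sigma=b-\partial x$ is integral, and $N_s(b-\sigma)\le X$. Let $W=N_s(\sigma)$. It suffices to prove $W\le2X$, because then $N_t(b)\le8N_s(b)\le24X$.

Take an integral optimal primal solution $(y,\xi)$ for $N_s(\sigma)$. Among the optimal dual solutions, take $\psi$ minimizing $\sum_u|\psi(u)|$. View the edges as unit segments. Define a measure $\lambda$ with density $|y_e|$ on each edge $e$ and an atom $s(u)|\xi(u)|$ at each vertex $u$. Its total mass is $W$.

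We claim that every vertex $p$ with $\psi(p)\ne0$ has a radius $\rho(p)$ such that
$$|\psi(p)|\le\rho(p)\le t(p)/3,\qquad \lambda(\text{closed ball of radius }\rho(p)\text{ about }p)\ge\rho(p)/4. \tag{1}$$

By symmetry, assume $\psi(p)>0$. For adjacent $u,v$, draw an *up arc* $u\to v$ if $\psi(v)=\psi(u)+1$. Draw a *down arc* $u\to v$ if $y$ sends flow from $u$ to $v$. By complementary slackness, $\psi$ drops by one along a down arc, so the reverse of a down arc is an up arc.

Let $R$ be the set of vertices reachable from $p$. No flow of $y$ enters or leaves $R$. If $\psi>0$ and $\xi=0$ throughout $R$, then $\sigma(R)=0$. Lowering $\psi$ slightly on $R$ would then preserve feasibility and optimality, contrary to the choice of $\psi$. So a simple directed path leads from $p$ to a vertex $q$ with $\psi(q)\le0$ or $\xi(q)\ne0$. In both cases $\lambda(\{q\})\ge\psi(q)$, since $\xi$ is integral. Also, $\lambda$ has density at least one on down arcs.

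Suppose first that the path has length less than $t(p)/3$, with $U$ up arcs and $D$ down arcs. Its $\lambda$-mass is at least $D$. It is also at least $D+\psi(q)=\psi(p)+U$. Hence $\rho(p)=\max\{\psi(p),U+D\}$ satisfies (1).

Otherwise put $\rho=\rho(p)=t(p)/3$. Let $U$ and $D$ be the lengths traveled up and down in the initial part of the path of length $\rho$. Interpolate $\psi$ and $s$ linearly on the edges. Since $\psi\le s$ and $s$ is $(1/8)$-Lipschitz,
$$U-D\le s(p)+\rho/8=\rho/2.$$
Thus $D\ge\rho/4$, which proves (1).

Scan the vertices with $\psi\neq0$ by nonincreasing $\rho$. Select a vertex if its closed ball is disjoint from those selected before. Let $p_1,p_2,\dots$ be the selected vertices, with radii $\rho_1,\rho_2,\dots$. By (1), $\sum_j\rho_j\le4W$. Every scanned vertex $p$ has some $j$ with $\rho(p)\le\rho_j$ and $d(p,p_j)\le2\rho_j$. Therefore $|\psi|\le\max_j\Lambda_{p_j,3\rho_j}$.

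Since $3\rho_j\le t(p_j)$, we have
$$N_{\Lambda_{p_j,3\rho_j}}(b)\le 3\rho_j/48.$$
If $3\rho_j\ge1$, this follows by rounding the radius up to an integer. Otherwise it follows from $|b(p_j)|\le1/96$.

Let $\psi_0=0$, and let $\psi_j$ be $\psi$ truncated to lie between $\pm\max_{i\le j}\Lambda_{p_i,3\rho_i}$. Each $\psi_j$ is 1-Lipschitz, and the last one equals $\psi$. The difference $\psi_j-\psi_{j-1}$ is 2-Lipschitz and is bounded in absolute value by $\Lambda_{p_j,3\rho_j}$. Summing over $j$ gives
$$\langle\psi,b\rangle\le\sum_j\rho_j/8\le W/2.$$
Finally, $W=\langle\psi,b\rangle+\langle\psi,\sigma-b\rangle\le W/2+X$. □

Algorithm 2 builds a sequence of contracted graphs. Let $T=\lceil\log_2|V|\rceil$ and $\tau_i=2^i$.

**Algorithm 2** CONTRACT

**Input:** A graph $G$ with charges, and bits $\beta_0,\dots,\beta_{T-1}$

**Output:** Graphs $G_i$ and vertex sets $A_i$, for $0\le i\le T$

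1. $G_0\leftarrow G$; $A_0\leftarrow\{v:|b(v)|>1/96\}$;
2. **for** $i=0$ to $T-1$ **do**
3. &emsp;Start from $G_i$, with all vertices inactive and of weight zero;
4. &emsp;**if** $\beta_i=1$, contract all edges meeting $\{u:d(u,A_i)<3\tau_i\}$, and make the images of $A_i$ active;
5. &emsp;**while** some heavy ball of radius at most $2\tau_i$ contains no active vertex **do**
6. &emsp;&emsp;Take such a ball with the smallest radius $r$, and contract all edges meeting it;
7. &emsp;&emsp;Give the new vertex weight $r$ plus the weights of the merged vertices;
8. &emsp;&emsp;Make it active if its weight exceeds $\tau_i$ or some merged vertex was active;
9. &emsp;**end while**
10. &emsp;$G_{i+1}\leftarrow$ the current graph; $A_{i+1}\leftarrow$ its active vertices;
11. **end for**

Each iteration of the while loop removes a vertex, so the running time is polynomial. Steps 1 and 5 guarantee the following invariant.

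> (I) Every ball of $G_i$ that has radius at most $\tau_i$ and avoids $A_i$ is light.

During phase $i$, a vertex is *fresh* if it belongs to $V(G_i)\setminus A_i$ and has not yet been merged. The *class* of a current vertex is its preimage in $G_i$, which is a connected set. We use the following notation.

- $D_i$ is the set of vertices of $G_i$ that are not fresh at the end of phase $i$.
- $Z_i$ consists of $A_i$ and the centers of those balls in step 6 that contain only fresh vertices. We put $Z_T=A_T$.
- $R_i$ is the sum of the radii chosen in step 6 during phase $i$.

Fix an optimal modular flow $x^*$ of $G$, with cost $\mathrm{OPT}$.

**Lemma 2.** For every choice of the bits and every $i<T$, the following hold, with distances measured in $G_i$.

(a) $\sum_jR_j\le4608\,\mathrm{OPT}$.

(b) $|Z_i|\le|A_i|+R_i/\tau_i$ and $|A_{i+1}|\le\beta_i|A_i|+R_i/\tau_i$.

(c) Every class contained in $D_i$ meets $Z_i$, and every vertex of $D_i$ is within $6\tau_i$ of $Z_i$.

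(d) A vertex of $D_i$ whose image is not in $A_{i+1}$ is within $2\tau_i$ of $A_i$.

*Proof.* (a) Let $B(v,r)$ be chosen in step 6, and let $X$ be the cost of $x^*$ on the edges meeting it. If $r=1$, then $X\ge|b(v)|>1/96$.

If $r\ge2$, put $t=\min\{r-1,\Lambda_{v,r}\}\ge\Lambda_{v,r}/2$. Every ball $B(u,r')$ with $r'\le t(u)$ lies inside $B(v,r)$ and has smaller radius, so it is light. Lemma 1 gives $24X\ge N_t(b)>r/192$.

In both cases $r\le4608X$. These edges are then contracted, so no edge is counted twice.

(b) A ball of fresh vertices is also a ball of $G_i$, with the same charges and incident edges. By (I), it can be heavy only if its radius exceeds $\tau_i$. This gives the first bound, and shows that contracting such a ball creates an active vertex.

Every active vertex either has weight above $\tau_i$ or contains a vertex activated in step 4. The weights sum to $R_i$, which gives the second bound.

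(c, d) By induction, the class of each non-fresh vertex meets $Z_i$. If that vertex is inactive, its class meets $A_i$.

The class of an inactive vertex has diameter at most twice its weight, and hence at most $2\tau_i$. Indeed, any two vertices merged in step 6 are joined by a simple path of at most $2r$ edges through merged vertices. This path crosses each earlier class at most once, so the bound follows by induction. This proves (d).

A vertex merged in step 4 is within $3\tau_i$ of $A_i$. Now let a fresh vertex $u$ be merged in step 6 through the ball $B(v,r)$. If the ball contains only fresh vertices, then $u$ is within $2\tau_i$ of $v\in Z_i$. Otherwise, walk along shortest paths from $u$ to $v$ and then to a non-fresh vertex of the ball, stopping at the first non-fresh vertex. The walk has at most $4\tau_i$ edges and ends in an inactive class. So $u$ is within $6\tau_i$ of $Z_i$. □

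We next define the local flows. For $i<T$, let $F_i=\{u\in V(G_i):d(u,D_i)\ge\tau_i\}$, and let $F_T=\emptyset$. The distance to the empty set is infinite. Let $b_i$ be the vector $b$ of $G_i$. By a min-cost flow computation, find $(\hat y_i,\hat\xi_i)$ with $\partial\hat y_i+\hat\xi_i=b_i$ that minimizes
$$L_i=|\hat y_i|+\tau_i\hat M_i,\qquad\text{where}\quad \hat M_i=\sum_{u\notin A_i\cup F_i}|\hat\xi_i(u)|.$$
Put $L=\sum_{i\le T}L_i$ and $P=\sum_{i\le T}\tau_i|Z_i|$.

**Lemma 3.** If the bits are independent and each equals one with probability $1/4$, then $\mathbb E L\le240\,\mathrm{OPT}$ and $\mathbb EP\le23424\,\mathrm{OPT}$.

*Proof.* Let $t_i(u)=\min\{\tau_i,d(u,A_i\cup F_i)\}$. A residue at a vertex with $t_i(u)<\tau_i$ can be sent to $A_i\cup F_i$ at cost $t_i(u)$ per unit. Hence $L_i\le N_{t_i}(b_i)$. Call an edge of $G_i$ *charged at $i$* if it meets $V(G_i)\setminus F_i$. By (I) and Lemma 1, $L_i$ is at most $24$ times the cost of $x^*$ on the edges charged at $i$.

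Call an edge of $G_i$ *exposed at $i$* if it has an endpoint at distance less than $3\tau_i$ from $A_i$. This event depends only on $\beta_0,\dots,\beta_{i-1}$. An edge exposed at $i<T$ disappears if $\beta_i=1$. So an edge is exposed more than $j$ times with probability at most $(3/4)^j$, and its expected number of exposures is at most $4$.

By Lemma 2(d), an edge charged at $i<T$ is exposed at $i$, or disappears in phase $i$, or is exposed at $i+1$. Including the index $T$, each edge is therefore charged at most $4+1+4+1=10$ times in expectation. This proves the first bound.

We have $|A_0|\le192\,\mathrm{OPT}$, since the edges at each vertex of $A_0$ cost more than $1/96$ in $x^*$. Lemma 2(b) gives
$$\mathbb E[\tau_{i+1}|A_{i+1}|]\le\tfrac12\mathbb E[\tau_i|A_i|]+2\,\mathbb ER_i.$$
Hence $\sum_i\mathbb E[\tau_i|A_i|]\le2(192+9216)\,\mathrm{OPT}$. The second bound follows from $P\le\sum_i\tau_i|A_i|+\sum_iR_i$. □

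**Lemma 4.** For every choice of the bits, a modular flow of $G$ with cost at most $38L+16P$ can be computed in polynomial time.

*Proof.* For $i=T,\dots,0$, we construct vectors $y_i,\xi_i,z_i$ on $G_i$ with
$$\partial y_i+\xi_i=b_i,\qquad \partial z_i\equiv\xi_i\pmod1.$$
The output is $y_0+z_0$. Write $M_i=\sum_{u\notin A_i}|\xi_i(u)|$.

Set $y_T=\hat y_T$ and $\xi_T=\hat\xi_T$. Let $z_T$ send all residues $\xi_T(u)$ to one vertex along shortest paths. Their sum is an integer, and $\mathrm{cost}(z_T)\le\tau_T(M_T+|A_T|)$.

Now let $i<T$ and $\tau=\tau_i$, and let $K$ be the image of $D_i$ in $G_{i+1}$. Then $A_{i+1}\subseteq K$, and $|K|\le|Z_i|$ by Lemma 2(c). We identify the vertices outside $D_i$ with those outside $K$. They have the same charges and incident edges in both graphs.

*Construction of $y_i$ and $\xi_i$.* Restrict $\hat y_i$ to $G_{i+1}$. Take a standard flow decomposition of $y_{i+1}-\hat y_i$ into cycles and source-to-sink paths, with no cancellation on any edge. Discard the cycles. Let $p_i$ be the sum of the paths that visit $K$, and let $q_i$ be the sum of the other paths. Then $q_i$ is also a flow in $G_i$. Set
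$$y_i=\hat y_i+q_i,\qquad \xi_i=\hat\xi_i-\partial q_i.$$
Since $|p_i|+|q_i|\le|y_{i+1}|+|\hat y_i|$, we obtain
$$|y_i|+|p_i|\le|y_{i+1}|+2|\hat y_i|. \tag{2}$$

On $D_i$ we have $\xi_i=\hat\xi_i$. Outside $D_i$ we have $\partial p_i+\partial q_i=\hat\xi_i-\xi_{i+1}$, and the two terms on the left never have opposite signs. So outside $D_i$, the value $\xi_i=\xi_{i+1}+\partial p_i$ lies between $\xi_{i+1}$ and $\hat\xi_i$.

A path that visits $K$ has at least $\tau$ edges for each of its ends in $F_i$. Therefore $\sum_{u\in F_i}|\partial p_i(u)|\le|p_i|/\tau$. We bound $|\xi_i|$ by $|\hat\xi_i|$ on $D_i$, by $|\xi_{i+1}|+|\partial p_i|$ on $F_i$, and by $|\xi_{i+1}|+|\hat\xi_i|$ elsewhere. This yields
$$M_i\le M_{i+1}+\hat M_i+|p_i|/\tau. \tag{3}$$

*Construction of $z_i$.* The image of $\xi_i$ in $G_{i+1}$ is congruent to
$$b_{i+1}-\partial(\hat y_i+q_i)=\xi_{i+1}+\partial p_i.$$
Thus $z_{i+1}+p_i$ is a modular flow for these charges. Replace it, at no extra cost, by a modular flow $z'$ supported on a forest of $G_{i+1}$, and view $z'$ as a flow in $G_i$. The unmet demand $\eta=\xi_i-\partial z'$ is integral outside $D_i$ and has an integer sum on each class.

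To bound $\eta$, consider the incidences between vertices of $K$ and forest edges. They are of two kinds.

- The edge lies on a forest path between two vertices of $K$. These edges form a forest whose leaves all lie in $K$, so there are at most $2|K|$ such incidences. Each has $\|z'_e\|\le1/2$.
- The edge leads to a subtree that avoids $K$. Then $\|z'_e\|$ is at most the sum of $\|\xi_i\|$ on that subtree. These subtrees are pairwise disjoint.

Consequently,
$$\sum_{u\in D_i}\|\eta(u)\|\le\sum_{u\in V(G_i)}\|\xi_i(u)\|+|K|\le M_i+\tfrac32|Z_i|.$$

Send each $\eta(u)$, for $u\in D_i$, to a nearest vertex of $Z_i$, which is at distance at most $6\tau$. Form an auxiliary graph on $Z_i$ by joining vertices at distance at most $13\tau$. Each class is connected, so all its demand arrives in one component of this graph. Every component therefore receives an integer total. Route these demands on a spanning forest of the auxiliary graph, along shortest paths of $G_i$, at cost at most $13\tau|Z_i|/2$.

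Adding both routings to $z'$ defines $z_i$, and
$$\mathrm{cost}(z_i)\le\mathrm{cost}(z_{i+1})+|p_i|+6\tau_iM_i+16\tau_i|Z_i|. \tag{4}$$

*Total cost.* Summing (2) gives $|y_0|+\sum_i|p_i|\le2L$. Multiply (3) by $\tau_i=\tau_{i+1}/2$ and sum, using $M_T=\hat M_T$. This gives $\sum_i\tau_iM_i\le2(L+2L)=6L$. By (4), the output costs at most $2L+36L+16P$. □

*Proof of Theorem 2.* Suppose first that the graph is connected and has unit lengths. By Lemmas 3 and 4, the expected cost is at most
$$(38\cdot240+16\cdot23424)\,\mathrm{OPT}\le4\cdot10^5\,\mathrm{OPT}.$$
There are fewer than $2|V|$ bit sequences, so we try all of them and keep the cheapest flow.

For general lengths, fix an optimal flow supported on a forest. Its values are multiples of $1/Q$. Guess the largest length $w^*$ of an edge with a non-integer value, so that $\mathrm{OPT}\ge w^*/Q$. Delete all longer edges, and discard the guess if some component has a non-integer total charge. If $w^*=0$, any modular flow in the remaining graph is optimal.

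Otherwise let $\delta=w^*/(Q|V|)$. Replace each edge $e$ by a path of $\max\{1,\lceil w_e/\delta\rceil\}\le Q|V|$ unit edges, whose inner vertices have charge zero. A modular flow is constant modulo one along each such path. Measured in units of $\delta$, no length decreases, and the optimum increases by at most $|V|\delta/2\le\mathrm{OPT}/2$. Applying the unit-length algorithm to each component gives the ratio $6\cdot10^5$. □

## ■ C Missing Details of Subsection 3.1

For nonnegative measures $\mu,\nu$ of equal mass and $a>0$, let $\mathcal T_a(\mu,\nu)$ be the minimum cost of transporting $\mu$ to $\nu$, when moving one unit over distance $x$ costs $\ell(x/a)$. Monotonicity of $\ell$ gives
$$\ell\Big(\frac{x+x'}{a+a'}\Big)\le\ell(x/a)+\ell(x'/a'). \tag{5}$$
Composing transport plans, we obtain
$$\mathcal T_{a+a'}(\mu,\nu)\le\mathcal T_a(\mu,\mu')+\mathcal T_{a'}(\mu',\nu). \tag{6}$$

We use the following *filter* from [15] twice. Given points with radii $r(u)$, scan them by nondecreasing radius, and keep $u$ if it is farther than $2r(u)$ from all points kept so far. The kept set $J$ satisfies
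$$d(u,J)\le2r(u)\ \text{ for all }u,\qquad d(j,j')>2\max\{r(j),r(j')\}\ \text{ for distinct }j,j'\in J.$$

Fix a color $h$ and write $\mu=\mu_h$. Let $\nu^*$ be the profile of any exactly fair solution, and put $\Delta=\mathcal T_1(\mu,\nu^*)$. The constructions below do not depend on $\nu^*$.

**Lemma 5.** In polynomial time, we can find a set $S$ of at most $k$ centers and a measure $\mu'$ on $S$ with $\mathcal T_8(\mu,\mu')\le8\Delta$. Here $\mu'$ is obtained by moving each point to a nearest center.

*Proof.* If the centers are prescribed, take them as $S$. Then already $\mathcal T_1(\mu,\mu')\le\Delta$.

Otherwise minimize $\sum_{u,i}\mu(u)x_{ui}\,\ell(d(u,i))$ subject to $\sum_ix_{ui}=1$, $0\le x_{ui}\le y_i$ and $\sum_iy_i\le k$, where $u\in C_h$ and $i\in C$. The optimum is at most $\Delta$. Let $r(u)$ be the smallest radius with $\sum_{i:d(u,i)\le r(u)}x_{ui}\ge1/2$. Then $\sum_u\mu(u)\ell(r(u))\le2\Delta$. Apply the filter to obtain $J$. If $|J|\le k$, take $S=J$.

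Suppose that $q=|J|-k>0$. For $j\in J$, let $\delta_j$ be the distance to its nearest neighbor in $J$, and let $U_j=\{i:d(i,j)<\delta_j/2\}$. These sets are disjoint, and $y(U_j)\ge1/2$. So the numbers $p_j=1-\min\{1,y(U_j)\}$ lie in $[0,1/2]$ and have sum at least $q$.

Attach each $u$ to a nearest $j\in J$. Let $\omega_j$ be $\ell(\delta_j/6)$ times the mass attached to $j$. If $u$ is attached to $j$, then $\sum_{i\notin U_j}x_{ui}\ge p_j$. For $i\notin U_j$ we have $\delta_j/2\le d(u,i)+2r(u)$, and hence $\ell(\delta_j/6)\le\ell(d(u,i))+\ell(r(u))$. It follows that $\sum_jp_j\omega_j\le3\Delta$. Since $2p_j\le1$ and $\sum_j2p_j\ge2q$, the $2q$ smallest values $\omega_j$ sum to at most $6\Delta$.

Break ties between distances by a fixed order on pairs. The nearest-neighbor edges on $J$ then form a forest, which is bipartite. Among the $2q$ points with the smallest $\omega_j$, delete $q$ that lie on the same side, and let $S$ be the rest of $J$. Every deleted point has its nearest neighbor in $S$. By (5),
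$$\sum_u\mu(u)\,\ell(d(u,S)/8)\le2\Delta+6\Delta. \qquad □$$

**Lemma 6.** In polynomial time, we can find $J\subseteq S$ and a measure $\mu''$ on $J$ with $\mathcal T_{36}(\mu',\mu'')\le27\Delta$, whose masses are multiples of $1/f_h$ and are at least $1/2$. Moreover, the complete graph on $J$ with lengths $w_{uv}=\ell(d(u,v)/90)$ and charges $\mu''$ has a modular flow of cost at most $36\Delta$.

*Proof.* For $u$ in the support of $\mu'$, let $r(u)$ be the smallest radius whose closed ball about $u$ has $\mu'$-mass at least $1/2$.

By (6), some plan from $\mu'$ to $\nu^*$ has $\mathcal T_9$-cost at most $9\Delta$. For each $s$ with $\nu^*(s)\ge1$, let $\rho_s$ be the smallest radius about $s$ from within which at least half of its incoming mass starts. Then $\sum_s\nu^*(s)\ell(\rho_s/9)\le18\Delta$. Also $r(u)\le d(u,s)+\rho_s$ for every $u$. Applying (5) and summing over the plan gives
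$$\sum_u\mu'(u)\,\ell(r(u)/18)\le27\Delta.$$

Apply the filter to obtain $J$, and define $\mu''$ by moving each point to a nearest member of $J$. This proves the transport bound. All points within $r(j)$ of $j\in J$ move to $j$, so $\mu''(j)\ge1/2$.

By (6), $\mathcal T_{45}(\mu'',\nu^*)\le36\Delta$. Move each atom of $\nu^*$ to a nearest member of $J$. This at most doubles its distance from every member of $J$. We obtain a plan from $\mu''$ to an integer measure on $J$, with $\mathcal T_{90}$-cost at most $36\Delta$. This plan is a modular flow. □

A modular flow may send more mass out of a center than the center has. The next lemma turns it into an actual transport plan in which mass travels only a bounded number of edges.

**Lemma 7.** Given a modular flow of cost $X$ for the instance of Lemma 6, we can compute in polynomial time a nonnegative integer measure $\nu$ on $J$ with $\mathcal T_{1260}(\mu'',\nu)\le25X$.

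*Proof.* We may assume that the flow is supported on a rooted forest. Let $x_u\in[-1/2,1/2]$ be the flow from $u$ to its parent. Mark the parent edge of $u$ if $|x_u|\ge1/12$.

*Small flows.* At each vertex $v$, list the children $u$ with $|x_u|<1/12$ by nondecreasing distance from $v$. Cut the list into consecutive batches, closing a batch as soon as its sum of $|x_u|$ reaches $1/12$. A closed batch has sum less than $1/6$, and the last batch may remain open.

In each closed batch, mark the parent edge of the first child, and let every other child $u$ transfer $x_u$ to that first child. In an open batch, let each child $u$ transfer $x_u$ to $v$. A negative amount is transferred in the opposite direction.

The transfers at any vertex have total size less than $1/12+1/6=1/4$. Since every vertex has mass at least $1/2$, they form a transport plan to a measure $\bar\mu$ with $\bar\mu\ge1/4$ on $J$. The transfer of a child spans at most twice its distance to its parent. Hence $\mathcal T_{180}(\mu'',\bar\mu)\le X$.

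The marked edges have total $w$-length at most $12X$, because the first edge of a closed batch is its shortest. Put the signed sum of each closed batch on its marked edge, and keep the old values on the other marked edges. Together with the transfers, this has the same net outflows as the given flow. So every tree of marked edges, including an isolated vertex, has integer $\bar\mu$-mass.

*Marked trees.* Traverse each marked tree depth-first. List the vertices of even depth at their first visit and those of odd depth at their last visit. Consecutive vertices of the list are separated by at most three steps of the traversal [16], and each edge is traversed twice.

Lay the masses $\bar\mu$ on the real line in this order, as consecutive intervals that start at $0$ and are closed on the right. Move the mass at position $t$ to the vertex whose interval contains $\lceil t\rceil$. The total mass of the tree is an integer, so every vertex receives a nonnegative integer mass. This defines $\nu$.

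Less than one unit crosses each gap in the list. All intervals have length at least $1/4$, so any particle crosses at most four gaps, and hence at most twelve steps. Its loss $\ell(\text{distance}/1080)$ is therefore at most the largest $w$-length among these steps. Summing over the steps gives $\mathcal T_{1080}(\bar\mu,\nu)\le2\cdot12X$. The lemma follows from (6). □

*Proof of Theorem 1.* Each step of LOSS-EXACT takes polynomial time, since Theorem 2 is applied with $Q=f_h\le n$. The profile $\nu$ is integral, has mass $g$ and is supported on $S$. So step 6 is feasible and returns an exactly fair solution.

Let $\nu^*$ be the profile of $(S^*,\phi^*)$. Consider the iteration whose color $h$ minimizes $\Delta=\mathcal T_1(\mu_h,\nu^*)$, and write $\kappa=6\cdot10^5$. Step 4 finds a flow of cost $X\le36\kappa\Delta$. By Lemmas 5–7 and (6),
$$\mathcal T_{1304}(\mu_h,\nu)\le(35+900\kappa)\Delta.$$
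For any color $h'$, compose the plans $\mu_{h'}\to\nu^*\to\mu_h\to\nu$. By the choice of $h$,
$$\mathcal T_{1306}(\mu_{h'},\nu)\le(37+900\kappa)\,\mathcal T_1(\mu_{h'},\nu^*).$$

Multiply this inequality by $f_{h'}$. By integrality of the transportation problem, the left side becomes the loss of color $h'$ in step 6. On the right, $f_{h'}\mathcal T_1(\mu_{h'},\nu^*)$ is at most the loss of color $h'$ under $\phi^*$. The theorem follows with $c=10^9$. □

## ■ D Missing Details of Subsection 3.2

*Proof of Corollary 1.* We run LOSS-EXACT on polynomially many losses and keep the solution of smallest norm. Let $u^*_1\ge\dots\ge u^*_n$ be the optimal distances. We guess $u_1^*$ among the pairwise distances. If $u_1^*=0$, the loss $\ell(x)=x$ gives an optimal solution, so assume $u_1^*>0$.

*Ordered norms.* Replace every index $q$ by the largest power of two not exceeding it. This changes the norm by a factor of at most two. For each power of two $q\le n$, guess the smallest threshold $t_q\ge u_q^*$ of the form $u_1^*/2^j$ with $0\le j\le\lceil\log_2n\rceil$. The thresholds form a monotone sequence of $O(\log n)$ terms with $O(\log n)$ possible values, so there are polynomially many guesses. They satisfy
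$$qt_q\le3\,\mathrm{Top}_q(u^*),\qquad\sum_i(u_i^*-t_q)_+\le\mathrm{Top}_q(u^*).$$
Use the loss $\ell(x)=\sum_q\alpha_q(x-t_q)_+$. The distance vector $u$ of the solution from Theorem 1 satisfies
$$\sum_q\alpha_q\mathrm{Top}_q(u/c)\le\sum_q\alpha_q\,qt_q+\sum_i\ell(u_i/c)\le(3+c)\sum_q\alpha_q\mathrm{Top}_q(u^*).$$
The ratio is therefore at most $2c(c+3)$.

*Orlicz norms.* The optimum lies between $u_1^*$ and $nu_1^*$. So we can guess a number $\lambda$ between two and four times the optimum. Convexity gives $\Phi(2x)\ge2\Phi(x)$. Hence upper estimates of $\Phi$ within a factor of two, taken at the powers of two, are nondecreasing.

For $x>0$, let $\ell(x)$ be this estimate at the largest power of two not exceeding $x/\lambda$, and put $\ell(0)=0$. Then $\ell$ is a loss, and
$$\Phi(x/(2\lambda))\le\ell(x)\le2\Phi(x/\lambda).$$
Theorem 1 gives $\sum_i\Phi(u_i/(2c\lambda))\le2c$. By convexity, the norm of $u$ is at most $4c^2\lambda$, so the ratio is at most $16c^2$.

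For $p\le\log_2n$, the $L_p$ norm is the Orlicz norm with $\Phi(x)=x^p$. For larger $p$, it is within a factor of two of the ordered norm $\mathrm{Top}_1$. Finally, the $k$-median objective is the $L_1$ norm, and the $k$-means objective is the square of the $L_2$ norm. □
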